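# Consistency of Bayesian model comparison with the Hyvärinen score: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao, Jacob, Ding and Tarokh (2019) showed that the prequential Hyvärinen score is consistent for comparing possibly misspecified Bayesian models, in both i.i.d. and state-space settings. We give a short, self-contained proof of their two theorems. For state-space models, we construct a single limit, the density of the latent state given the infinite past. The existence, smoothness and score of the limiting predictive density then all follow from an identity for mixtures. The proof quotes no result from filtering theory, and it dispenses with several of the original assumptions, including the decay conditions at infinity.

Keywords: Hyvärinen score, model selection, misspecification, state-space model

## 1 Introduction

### 1.1 Bayesian model comparison with vague priors

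A vague prior can shift the log-marginal likelihood of a model by an arbitrary amount, which makes Bayes factors hard to interpret. Dawid and Musio (2015) proposed to assess successive predictions with the score of Hyvärinen (2005), which ignores normalizing constants. For a univariate density $p$, this score is

$$\mathcal H(y,p)=2(\log p)''(y)+\big((\log p)'(y)\big)^2=2\,\frac{p''(y)}{p(y)}-\left(\frac{p'(y)}{p(y)}\right)^2. \tag{1}$$

Given observations $Y_{1:T}=(Y_1,\dots,Y_T)$, one prefers the model $M$ with the smallest *H-score*

$$\mathcal H_T(M)=\sum_{t=1}^T\mathcal H\big(Y_t,\,p_M(\cdot\,|Y_{1:t-1})\big).$$

Dawid and Musio (2015) established consistency for Normal linear models. Shao et al. (2019, Theorems 1 and 2) found the almost sure limit of $T^{-1}(\mathcal H_T(M_2)-\mathcal H_T(M_1))$ for i.i.d. and state-space models, and we know of no other proof of their results. Jewson and Rossell (2022) prove consistency for a different, non-sequential criterion based on (1).

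Most of the original proof (Section S7 of the supplement to Shao et al., 2019) concerns state-space models. It imports filter stability and a result on limiting likelihoods from Douc, Moulines and Stoffer (2014). It then constructs separate limits for the score, the latent predictive density, the predictive density of the observation, and the first two derivatives of its logarithm. Martingale convergence and a theorem on differentiating limits are used to identify these objects.

We keep the outline of that proof: fix the parameter at its limit, pass to a stationary sequence, and average. The simplification is that only the latent limit is needed. The predictive density of the observation is a mixture over the latent state, and the mixing density does not involve the variable in which we differentiate. The score of the limit is therefore given by an explicit formula, which is visibly continuous in the mixing density. Shao et al. record this mixture in their Lemma 3, but obtain its derivatives through further limits. We also replace their use of Skorokhod's representation by one inequality, and prove the propriety statement that they quote.

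The individual tools are classical. The mixture identity appears in Dawid and Musio (2015) and Shao et al. (2019). The contraction in Section 5.2 is Doeblin's argument, applied to hidden Markov models by Baum and Petrie (1966); see also Del Moral and Guionnet (2001). Section 5.3 combines the integration by parts of Hyvärinen (2005) with the Riccati argument of oscillation theory (e.g. Wintner, 1949).

Sections 2 and 3 state the theorems. Section 4 derives them from three lemmas, which are proved in Section 5. Section 6 discusses their scope.

### 1.2 Terminology and notation

Observations take values in $\mathbb Y\subseteq\mathbb R$, an interval or an open set. The symbols $\mathbb P_\star$, $\mathbb E_\star$ and $p_\star$ refer to the data-generating process. Primes denote derivatives in the current observation. Model densities are positive on $\mathbb Y$, so that their scores are defined, whereas $p_\star$ may have zeros. Priors may be improper if the posteriors are proper. The model index $j\in\{1,2\}$ is written only when needed.

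A mixture $p(y)=\int k(y|u)\,m(du)$ is called *regular* if it is finite, each $k(\cdot\,|u)$ is positive and twice differentiable, and every point of $\mathbb Y$ has a neighborhood on which $|k'|+|k''|$ is bounded by an $m$-integrable function of $u$.

For a model with parameter $\theta\in\mathbb T\subseteq\mathbb R^d$, let $\Theta_t$ be a draw from the posterior $p(d\theta|Y_{1:t})$, and put

$$h_t(\theta)=\mathcal H\big(Y_t,\,p(\cdot\,|Y_{1:t-1},\theta)\big),\qquad s_t(\theta)=\frac{p'(Y_t|Y_{1:t-1},\theta)}{p(Y_t|Y_{1:t-1},\theta)}.$$

Labels such as A1 and C2 refer to the assumptions and conditions in the supplement to Shao et al. (2019).

## 2 Consistency of the H-score for i.i.d. models

Here $p(y|Y_{1:t-1},\theta)=p(y|\theta)$. Conditions (a) to (d) are written in a form that also serves in Section 3.

**Theorem 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. with a twice differentiable density $p_\star$ such that $\mathbb E_\star|\mathcal H(Y_1,p_\star)|<\infty$. Suppose that each of $M_1$ and $M_2$ has a parameter value $\theta^\star$ for which the following hold, $\mathbb P_\star$-almost surely.*

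*(a) For every $t$, the mixture $p(y|Y_{1:t-1})=\int p(y|Y_{1:t-1},\theta)\,p(d\theta|Y_{1:t-1})$ is regular.*

*(b) The posterior $p(d\theta|Y_{1:t})$ converges weakly to the point mass at $\theta^\star$.*

*(c) The families $(h_t)_{t\ge1}$ and $(s_t)_{t\ge1}$ are equicontinuous at $\theta^\star$.*

*(d) Given the data, $(h_t(\Theta_t))_{t\ge1}$ and $(s_t(\Theta_t)^2)_{t\ge1}$ are uniformly integrable.*

*(e) $\mathbb E_\star|\mathcal H(Y_1,p(\cdot\,|\theta^\star))|<\infty$.*

*Write $\bar p_j=p_j(\cdot\,|\theta_j^\star)$ and $\bar p_\star=p_\star$, and define*

$$D_{\mathcal H}(p_\star,M_j)=\mathbb E_\star[\mathcal H(Y_1,\bar p_j)]-\mathbb E_\star[\mathcal H(Y_1,\bar p_\star)]. \tag{2}$$

*Then*

$$\frac1T\big(\mathcal H_T(M_2)-\mathcal H_T(M_1)\big)\xrightarrow[T\to\infty]{\mathbb P_\star\text{-a.s.}}D_{\mathcal H}(p_\star,M_2)-D_{\mathcal H}(p_\star,M_1). \tag{3}$$

*Moreover, for $\mathbb Y=\mathbb R$,*

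$$D_{\mathcal H}(p_\star,M_j)=\mathbb E_\star\Big[\big((\log\bar p_j)'(Y_1)-(\log\bar p_\star)'(Y_1)\big)^2\Big]\ge0, \tag{4}$$

*and $D_{\mathcal H}(p_\star,M_j)=0$ if and only if $\bar p_j=\bar p_\star$ everywhere.*

Condition (a) follows from A1, and (b) to (e) are A3, C2, C3 and A6. The main text of Shao et al. assumes uniform Lipschitz bounds near $\theta^\star$ and bounded moments of order greater than one, which imply (c) and (d). Their decay condition A7(c) is not needed.

The original argument for (4) has boundary terms only at infinity, so it also takes $\mathbb Y=\mathbb R$. On other domains the score can fail to be proper (Parry, Dawid and Lauritzen, 2012). For example, take $\mathbb Y=(0,1)$, $p_\star(y)\propto e^{-2y}$ and $p(y|\theta)\propto e^{-\theta y}$, with a uniform prior on $[0,1]$. Then $\theta^\star=1$ and $D_{\mathcal H}=1-4<0$.

## 3 Consistency of the H-score for state-space models

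A state-space model consists of a latent Markov chain $(X_t)$ on $\mathbb X$, with initial law $\mu_\theta$ and kernel $f_\theta$, and of observations that are conditionally independent with densities $g_\theta(y|X_t)$. We write $g=g_{\theta^\star}$. A stationary ergodic data sequence is identified with its two-sided extension, which is again stationary and ergodic.

**Theorem 2.** *Let $(Y_t)$ be strictly stationary and ergodic. Suppose that the conditional density $\bar p_\star=p_\star(\cdot\,|Y_{-\infty:0})$ of $Y_1$ exists, is almost surely twice differentiable, and satisfies $\mathbb E_\star|\mathcal H(Y_1,\bar p_\star)|<\infty$. Let $M_1$ and $M_2$ be state-space models that each satisfy (a) to (d) and the following.*

*(f) The kernel $f_{\theta^\star}(dz|x)$ has a density $\nu(z|x)$ with respect to a probability measure $\eta$, with $0<\sigma^-\le\nu\le\sigma^+<\infty$.*

*(g) For every $y$, $\;0<\int g(y|x)\,\eta(dx)<\infty$.*

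*(h) The constants $b=\sup_{x,y}|g''(y|x)/g(y|x)|$ and $c=\sup_{x,y}|g'(y|x)/g(y|x)|$ are finite.*

*Then the predictive density $\bar p_j=p_j(\cdot\,|Y_{-\infty:0},\theta_j^\star)$ is well defined and twice differentiable, the quantity (2) is finite, and (3) holds. For $\mathbb Y=\mathbb R$, (4) holds as well, and $D_{\mathcal H}(p_\star,M_j)=0$ if and only if, $\mathbb P_\star$-almost surely, $\bar p_j=\bar p_\star$ everywhere.*

Conditions (f) and (g) follow from C4, and (h) is C5. We do not need the domination assumption A2, the boundedness and logarithmic moment conditions C6, or the decay condition A12(c). Lemma 2 below gives the precise meaning of $\bar p_j$.

## 4 Proofs of Theorems 1 and 2

### 4.1 An identity for the H-score

Let $p(y)=\int k(y|u)\,m(du)$ be regular. Fix $y$, let $U$ have law $k(y|u)\,m(du)/p(y)$, and evaluate $k,k',k''$ at $(y,U)$. Differentiation under the integral shows that $p$ is twice differentiable, with $p'/p=\mathbb E[k'/k]$ and $p''/p=\mathbb E[k''/k]$. By (1),

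$$\mathcal H(y,p)=2\,\mathbb E\!\left[\frac{k''}{k}\right]-\left(\mathbb E\!\left[\frac{k'}{k}\right]\right)^2=\mathbb E\big[\mathcal H(y,k(\cdot\,|U))\big]+\operatorname{Var}\!\left(\frac{k'}{k}\right). \tag{5}$$

We use this identity with $U$ the parameter in Lemma 1, and with $U$ the latent state in Lemma 2.

### 4.2 Intermediary results

The first lemma replaces the posterior by its limit.

**Lemma 1.** *Under (a) to (d), $\;\mathcal H(Y_t,p(\cdot\,|Y_{1:t-1}))-h_t(\theta^\star)\to0$, $\mathbb P_\star$-almost surely.*

The second replaces a finite past by an infinite one. Let $p(\cdot\,|y_{-n:0},\theta^\star)$ denote the predictive density of $Y_1$ when the model starts at time $-n$, from any initial law that gives $y_{-n:0}$ a finite likelihood.

**Lemma 2.** *Under (f) to (h), every past $y_{-\infty:0}$ determines, measurably, a positive and twice differentiable probability density $\bar p=p(\cdot\,|y_{-\infty:0},\theta^\star)$ with $|\mathcal H(\cdot\,,\bar p)|\le2b+c^2$. As $n\to\infty$,*

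$$\frac{p(y|y_{-n:0},\theta^\star)}{\bar p(y)}\to1\qquad\text{and}\qquad\mathcal H\big(y,p(\cdot\,|y_{-n:0},\theta^\star)\big)-\mathcal H(y,\bar p)\to0,$$

*uniformly in $y$, the past and the initial law. In any two-sided version of the model at $\theta^\star$, $\bar p$ is the conditional density of $Y_1$ given $Y_{-\infty:0}$.*

The third identifies a difference of expected scores as a divergence.

**Lemma 3.** *Let $p>0$ and $p_\star\ge0$ be twice differentiable probability densities on $\mathbb R$. Suppose that $F=p_\star\,(\mathcal H(\cdot\,,p)-\mathcal H(\cdot\,,p_\star))$ is integrable on $S=\{p_\star>0\}$. Then*

$$\int_SF=\int_S\left(\frac{p'}{p}-\frac{p_\star'}{p_\star}\right)^2p_\star,$$

*and this quantity vanishes if and only if $p=p_\star$.*

### 4.3 Models for i.i.d. data and state-space models

Fix one model. In the i.i.d. case put $Z_t=h_t(\theta^\star)$. In the state-space case put $Z_t=\mathcal H(Y_t,p(\cdot\,|Y_{-\infty:t-1},\theta^\star))$, so that $h_t(\theta^\star)-Z_t\to0$ by Lemma 2, applied after a time shift with $n=t-2$. In both cases Lemma 1 gives

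$$\mathcal H\big(Y_t,p(\cdot\,|Y_{1:t-1})\big)=Z_t+o(1),\qquad\mathbb P_\star\text{-a.s.} \tag{6}$$

The variable $Z_t$ is a fixed measurable function of $Y_{-\infty:t}$, and it is integrable by (e) or by Lemma 2. Birkhoff's theorem states that the averages of such a function along a stationary ergodic sequence converge almost surely to its mean. Averaging (6) thus gives $\mathcal H_T(M)/T\to\mathbb E_\star[Z_1]$. Subtracting the limits for the two models proves (3).

The remaining claims of Theorem 1 are Lemma 3. For Theorem 2, the difference $\mathcal H(Y_1,\bar p_j)-\mathcal H(Y_1,\bar p_\star)$ is integrable, hence conditionally integrable given almost every past. Apply Lemma 3 to $\bar p_j$ and $\bar p_\star$ for each such past, and take expectations to obtain (4). The conditional divergence is non-negative, so its mean is zero exactly when it vanishes almost surely, that is, when $\bar p_j=\bar p_\star$ almost surely. □

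## 5 Proofs of intermediary results

### 5.1 Proof of Lemma 1

Fix a data sequence for which (a) to (d) hold, and set

$$R_t=|h_t(\Theta_t)-h_t(\theta^\star)|+\big(s_t(\Theta_t)-s_t(\theta^\star)\big)^2.$$

For the mixture in (a) at $y=Y_t$, the variable $U$ in (5) has the law of $\Theta_t$. A variance is at most the mean squared distance to any constant, so

$$\big|\mathcal H(Y_t,p(\cdot\,|Y_{1:t-1}))-h_t(\theta^\star)\big|\le\mathbb E[R_t].$$

By (b) and (c), $R_t\to0$ in probability. By (d), $h_t(\Theta_t)$ and $s_t(\Theta_t)$ are bounded in probability. Together these facts force the non-random sequences $h_t(\theta^\star)$ and $s_t(\theta^\star)$ to be bounded. Hence $R_t\le|h_t(\Theta_t)|+2s_t(\Theta_t)^2+C$ for some constant $C$. By (d) again, $(R_t)$ is uniformly integrable, and therefore $\mathbb E[R_t]\to0$. □

### 5.2 Proof of Lemma 2

Fix a past, work under the model at $\theta^\star$, and put $\rho=1-\sigma^-/\sigma^+<1$. Densities of latent states are taken with respect to $\eta$.

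*The latent limit.* Let $q_n(z|x)$ be the density of $X_1$ given $X_{-n}=x$ and $y_{-n+1:0}$, so that $q_0=\nu$. Let $L_n(x)$ be the likelihood of $y_{-n:0}$ given $X_{-n}=x$. Then $L_0(x)=g(y_0|x)$ and $L_{n+1}(x)=g(y_{-n-1}|x)\int\nu(u|x)L_n(u)\,\eta(du)$. By (f), (g) and induction, $L_n\eta$ can be normalized to a probability measure $\lambda_n$. Conditioning on $X_{-n}$ gives

$$q_{n+1}(z|x)=\int q_n(z|u)\,K_n(du|x),\qquad K_n(du|x)=\frac{\nu(u|x)\,\lambda_n(du)}{\int\nu(v|x)\,\lambda_n(dv)}\ge(1-\rho)\,\lambda_n(du).$$

Thus $q_{n+1}(z|x)$ is an average of $q_n(z|\cdot)$, in which a part of mass $1-\rho$ does not depend on $x$. The intervals

$$I_n(z)=\Big[\inf_xq_n(z|x),\ \sup_xq_n(z|x)\Big]\subseteq[\sigma^-,\sigma^+]$$

are therefore nested, with lengths at most $\sigma^+\rho^n$. Let $q(z)$ be their common point. For any fixed $x$ we have $q(z)=\lim_nq_n(z|x)$. So $q$ is jointly measurable in $z$ and the past, and $\int q\,d\eta=1$ by bounded convergence.

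Whatever the initial law, the density $r_n(z)$ of $X_1$ given $y_{-n:0}$ is an average of $q_n(z|\cdot)$, so it also lies in $I_n(z)$. Consequently

$$\kappa_n^{-1}\le r_n/q\le\kappa_n,\qquad\text{where }\kappa_n=1+\rho^n\sigma^+/\sigma^-\to1. \tag{7}$$

*The score.* Define the probability density

$$\bar p(y)=\int g(y|z)\,q(z)\,\eta(dz).$$

The density $p(y|y_{-n:0},\theta^\star)$ is the same mixture with $r_n$ in place of $q$. Its ratio to $\bar p$ thus lies in $[\kappa_n^{-1},\kappa_n]$, which proves the first limit.

Both mixtures are regular. Indeed, for $y$ near any $y^\circ\in\mathbb Y$, condition (h) gives $g(y|z)\le e^cg(y^\circ|z)$, and so $|g'|+|g''|\le(b+c)e^cg(y^\circ|z)$. This bound is integrable by (g), since $q,r_n\le\sigma^+$.

The first form of (5) now gives $|\mathcal H(y,\bar p)|\le2b+c^2$. By (7), the laws of $U$ for the two mixtures have a density ratio in $[\kappa_n^{-2},\kappa_n^2]$. The expectations of $g''/g$ under these laws differ by at most $b(\kappa_n^2-1)$, and those of $g'/g$ by at most $c(\kappa_n^2-1)$. Hence (5) yields the second limit:

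$$\big|\mathcal H(y,p(\cdot\,|y_{-n:0},\theta^\star))-\mathcal H(y,\bar p)\big|\le2(b+c^2)(\kappa_n^2-1).$$

Finally, in a two-sided version of the model, the Markov property gives

$$\mathbb P(X_1\in A\,|\,Y_{-\infty:0})=\mathbb E\Big[\int_Aq_n(z|X_{-n})\,\eta(dz)\,\Big|\,Y_{-\infty:0}\Big].$$

The right side is within $\sigma^+\rho^n$ of $\int_Aq\,d\eta$ for every $n$. So $q$ is the conditional density of $X_1$ given the past, and $\bar p$ is that of $Y_1$. □

### 5.3 Proof of Lemma 3

The function $w=p_\star p'/p-p_\star'$ is differentiable on $\mathbb R$. It vanishes outside $S$, because every zero of $p_\star$ is a minimum. On $S$, write $s=p'/p$ and $s_\star=p_\star'/p_\star$. Then $w=p_\star(s-s_\star)$ and

$$2w'+\frac{w^2}{p_\star}=p_\star\big(2s'-2s_\star'+s^2-s_\star^2\big)=F. \tag{8}$$

In particular, $w'$ is locally integrable on $S$. A function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). This justifies the integrations below.

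Let $J$ be a component interval of $S$. We claim that $\liminf|w|=0$ at each end of $J$. At a finite end this follows from continuity. If it failed at an infinite end, we would have $|w|\ge\varepsilon>0$ on a half-line in $J$. Divide (8) by $w^2$ and integrate over any interval $[A,B]$ in that half-line. Since $1/p_\star\ge2-p_\star$,

$$2(B-A)-1\le\int_A^B\frac1{p_\star}=\int_A^B\frac F{w^2}+\left[\frac2w\right]_A^B\le\frac1{\varepsilon^2}\int_S|F|+\frac4\varepsilon.$$

This is impossible for large $B-A$, which proves the claim.

Now integrate (8) over compact intervals that increase to $J$ and at whose endpoints $w$ tends to zero. Monotone and dominated convergence give $\int_Jw^2/p_\star=\int_JF$. Summing over the components proves the identity.

The integral vanishes exactly when $w=0$ on $\mathbb R$. Since $(p_\star/p)'=-w/p$, this means that $p_\star/p$ is constant, and the constant is $1$ because both densities have total mass one. □

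## 6 Discussion

The supplement to Shao et al. (2019) also presents the theorems with certain intermediary results taken as assumptions. Section 4.3 covers that formulation too. Their A4 gives the conclusion of Lemma 1 directly through (5). Their A9 gives $|h_t(\theta^\star)-Z_t|\le\gamma\rho^{t-1}/(1-\rho)$, with the constants of that assumption, while A10 and A11 state that $Z_t$ is integrable and is the score of $\bar p$.

The conditions retained from the original theorems remain restrictive. Section 5.1 shows that $(h_t(\theta^\star))$ is almost surely bounded. For i.i.d. models and data, the second Borel–Cantelli lemma then shows that $\mathcal H(Y_1,p(\cdot\,|\theta^\star))$ is essentially bounded. Thus (e) is redundant, but Normal models with Normal data fall outside Theorem 1, here as in the original. Posterior concentration is still an assumption, and (3) does not separate models with equal divergences, such as nested well-specified models.
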